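# The Corrected Expected Improvement Freezes After a Large Initial Grid: Linear Regret for the Squared Exponential Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Ma and Blaschko (2023) corrected expected improvement (EI) for the uncertainty of the incumbent. For the squared exponential kernel they stated a cumulative regret bound of order $\sqrt T$, up to logarithmic factors. We show that no sublinear bound holds in general, and that linear regret is typical after a large initial grid. We work on a cube of any dimension $d$, with a fixed squared exponential kernel, Gaussian noise of known constant variance, and $N$ initial evaluations on a regular grid (with replicates if $d\le2$). The objective is drawn from the prior and has an interior maximizer, or is a generic random element of the kernel's Hilbert space with such a maximizer. With probability tending to one as $N\to\infty$, the first adaptive query remains the incumbent forever, and the later queries converge to an interior point where the gradient is not zero. The simple regret and the limiting regret per round are both of exact order $N^{-1}(\log N/\log\log N)^{d+2}$. The proposed termination rule stops by the second round or never. The failure also occurs for a fixed strictly concave objective of norm at most one.

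## 1 Introduction

Bayesian optimization seeks a point

$$x^*\in\arg\max_{x\in\mathcal X}f(x)$$

from noisy evaluations of a costly function $f$. It fits a Gaussian process (GP) to the data and chooses each query by maximizing an acquisition function, often the expected improvement (EI) over an incumbent. Under noise, a common incumbent $x_t^+$ is the sampled point with the largest posterior mean. The usual plug-in EI treats that mean as exact.

Zhou, Ma and Blaschko (2023) keep the value of the incumbent random and maximize the posterior expectation of $(f(x)-f(x_t^+))_+$. They recommend this *corrected EI* as a replacement for the usual formula. For the squared exponential kernel, they state that the cumulative regret is $O(\sqrt{T(\log T)^{d+4}})$ as long as the acquisition value exceeds a threshold $\kappa$.

We determine the true regret when the method starts from a large grid and the maximizer is interior. This setting looks favorable. The corrected EI vanishes at the incumbent, but with a smooth kernel, evaluations around the incumbent would reveal its value and gradient. The queries also respond to every noisy observation, so one might expect them to spread out enough to collect this information.

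We prove that they do not. Under the assumptions of Section 3, with probability tending to one as the number $N$ of grid evaluations grows, **the recommendation never changes after the first adaptive query**. Infinitely many further evaluations leave the error at the level reached by the grid, and the cumulative regret is linear.

The mechanism has three parts.

1. Near the incumbent the acquisition has two almost equal peaks, on opposite sides. A weak posterior correlation between the value and the gradient of $f$ breaks the tie, and one side is selected.
2. Repeated queries at one place reveal only the local level of $f$, which cancels in $f(x)-f(x_t^+)$. New information about the gradient comes only from the displacement of a query from the average of its predecessors.
3. In each round this displacement is, to leading order, multiplied by a random matrix close to the identity. An identity for the corrected EI shows that these matrices have real eigenvalues. Their products therefore contract, and the noise pins the queries down.

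## 2 Related work

For noise-free observations, Bull (2011) proved convergence rates for EI. Yarotsky (2013) showed that noise-free EI with the squared exponential kernel can miss the optimum of specially constructed smooth functions. Our objectives may be drawn from the model's own prior.

For noisy observations, Nguyen et al. (2017) introduced the threshold argument that Zhou et al. (2023) adapt. Bect, Bachoc and Ginsbourger (2019) proved consistency for the knowledge gradient and for a look-ahead form of EI. Wang, Wang, Ng and Petra (2025) studied plug-in EI with the same incumbent as ours. For a sample from the squared exponential prior, under a Lipschitz condition, they bound its regret by $T^{3/4}$ times logarithmic factors. Wang, Xia, Wang and Ng (2026) study a wider family of incumbents. Our result shows that the correction loses the no-regret property of the plug-in rule.

On finite sets the corrected formula appeared earlier, as the complete EI of Salemi et al. (2019) and as the challenger score of Qin, Klabjan and Russo (2017). There it is understood that the incumbent needs a separate sampling rule (Chen and Ryzhov, 2019). That observation does not decide what happens on a continuum, where neighboring points can stand in for the incumbent.

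The closest ideas come from *incomplete learning* in control and pricing. Myopic policies in parametric models can settle on an uninformative action with positive probability (Lai and Robbins, 1982; McLennan, 1984; den Boer and Zwart, 2014; Keskin and Zeevi, 2018). From that literature we take the idea of measuring information by the scatter of past actions. The use of a fractional power as a Lyapunov function for multiplicative noise is also classical (Khasminskii, 2012).

Our contribution is to prove incomplete learning for this exploratory acquisition function, in a nonparametric model and in every dimension, with probability tending to one. We also identify the limit of the queries and the exact order of the loss.

## 3 Bayesian optimization

### 3.1 The model, the initial grid and the objective

Let $\mathcal X=[-1,1]^d$ and $k(x,x')=\exp(-|x-x'|^2/2\ell^2)$. Write $\mathcal H_k$ for the reproducing kernel Hilbert space. An evaluation at $x$ returns $f(x)$ plus independent $\mathcal N(0,\upsilon^2)$ noise. The model uses the prior $\mathcal{GP}(0,k)$ and the true noise variance. The parameters $d\ge1$ and $\ell,\upsilon>0$ are arbitrary and fixed.

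Divide $\mathcal X$ into $M^d$ congruent cubes. The initial design evaluates their centers equally often, using $N$ evaluations in total, where

$$(\log N)^2\le M\le N^{1/3}.\tag{1}$$

For $d\ge3$ and large $M$, this includes the plain grid with one evaluation per point. Limits as $N\to\infty$ are taken along any sequence of such designs.

The adaptive queries are $x_1,x_2,\dots$, with noise terms $\varepsilon_1,\varepsilon_2,\dots$. We write $\mu_n,k_n,\sigma_n^2$ for the posterior mean, covariance and variance after the grid and $n$ adaptive queries. Let $\hat x$ maximize $\mu_0$ over $\mathcal X$.

The objective is independent of the noise and satisfies one of two assumptions. Put $H=-\nabla^2f(x^*)$.

**(A)** $f$ is drawn from $\mathcal{GP}(0,k)$, conditioned on having an interior maximizer.

**(B)** $f$ is a random element of $\mathcal H_k$. Almost surely its maximizer is unique and interior, and $H\succ0$. The pair $(x^*,H)$ has a Lebesgue density.

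Section 5 gives a deterministic example.

### 3.2 The corrected expected improvement

Let $\phi$ and $\Phi$ be the density and distribution function of a standard normal variable $Z$. Put $\tau(z)=z\Phi(z)+\phi(z)$ and $\Psi(p,q)=\mathbb E(p+qZ)_+$ for $q\ge0$. The function $\Psi$ is nondecreasing and 1-Lipschitz in each argument. For $q>0$ it equals $q\tau(p/q)$, and

$$p_+\le\Psi(p,q)\le p_++q\,e^{-p^2/2q^2}.\tag{2}$$

In round $t$, the incumbent $x_t^+$ maximizes $\mu_{t-1}$ over the points evaluated so far. Let $\tilde\sigma_{t-1}(x)$ be the posterior standard deviation of $f(x)-f(x_t^+)$. The query $x_t$ maximizes

$$\alpha_t^C(x)=\Psi\big(\mu_{t-1}(x)-\mu_{t-1}(x_t^+),\ \tilde\sigma_{t-1}(x)\big)$$

over $\mathcal X$, with any measurable rule for ties. The cumulative regret of the adaptive queries is $R_T=\sum_{t\le T}(f(x^*)-f(x_t))$.

## 4 Freezing of the corrected expected improvement

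Define

$$m=\frac{\log N}{\log\log N},\qquad s^2=\frac{\upsilon^2m^{d+2}}N .$$

For an interior point $x$ with coordinates $x^{(i)}$, let

$$\omega(x)=\prod_{i=1}^d\frac{2}{\pi\sqrt{1-(x^{(i)})^2}},\qquad \Sigma(x)=\frac{2\,\omega(x)}{(d+2)!}\operatorname{diag}\Big(\frac1{1-(x^{(i)})^2}\Big).$$

We will see that $s^2\Sigma(x)$ is asymptotically the covariance of the gradient after the grid. Write $\Sigma=\Sigma(x^*)$.

Let $\Lambda$ be the largest eigenvalue of $H^{-1}\Sigma$. It is almost surely simple, by the proof of Lemma 5. Let $v$ be a corresponding eigenvector with $v^\top Hv=1$. Finally, let $z_\circ\approx0.612$ be the positive root of $\phi(z)=2z\Phi(-z)$, and put

$$h_\circ=2z_\circ\sqrt\Lambda\,v,\qquad a_\circ=2z_\circ^2\Phi(-z_\circ)\approx0.202 .$$

**Theorem 1.** *In the setting of Section 3, under (A) or (B), the following statements hold on an event whose probability tends to one as $N\to\infty$.*

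1. *$x_t^+=x_1$ for every $t\ge2$, and $|x_1-\hat x|\le\exp(-N^{1/6})$.*
2. *The queries converge to a point $x_\infty=\hat x\pm s h_\circ+o_{\mathbb P}(s)$, for one of the two signs.*
3. *$\alpha_t^C(x_t)\ge\Lambda s^2/5$ for every $t\ge1$, and $\sup_{t\ge2}\big|\alpha_t^C(x_t)/(\Lambda s^2)-a_\circ\big|=o_{\mathbb P}(1)$.*
4. *The point $x_\infty$ is interior, $\nabla f(x_\infty)\ne0$, and $\lim_{T\to\infty}R_T/T=f(x^*)-f(x_\infty)>0$.*

*Both $\lim_TR_T/T$ and the permanent simple regret $f(x^*)-f(x_1)$ are of exact order $s^2$ in probability. That is, their ratios to $s^2$ and the reciprocals of these ratios are tight.*

### 4.1 Derivation of the local model

Write $x=x_1+sh$ and divide function values by $s^2$. The posterior of $f(x)-f(x_1)$ then resembles a quadratic with known Hessian $-H$ and a Gaussian gradient. This leads to the model acquisition

$$\bar a(h;g,\Gamma)=\mathbb E\big(Y\cdot h-\tfrac12h^\top Hh\big)_+,\qquad Y\sim\mathcal N(g,\Gamma).$$

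Lemma 8 will justify the approximation. For $\Gamma$ near $\Sigma$, let $v(\Gamma)$ be the top eigenvector of $H^{-1}\Gamma$, normalized like $v$ and close to it.

**Lemma 2.** *Let $H,\Sigma\succ0$ and let $\Lambda$ be simple.*

*(a) The function $\bar a(\cdot;0,\Sigma)$ has exactly two maximizers, $\pm h_\circ$, with value $a_\circ\Lambda$. Its Hessian there is $-A$ with $A\succ0$. Hence, for $(g,\Gamma)$ near $(0,\Sigma)$, there are smooth local maximizers $\bar X_\pm(g,\Gamma)$ near $\pm h_\circ$, with values $\bar a_\pm(g,\Gamma)$.*

*(b) Near $(0,\Sigma)$ we have $|\bar a_+(g,\Gamma)-\bar a_-(g,\Gamma)|\ge c\,|g\cdot v(\Gamma)|$, with $c>0$.*

*(c) The matrix $Q=\partial_g\bar X_\pm(0,\Sigma)\,\Sigma$ equals $A^{-1}B$ for a symmetric matrix $B\succ0$.*

*The constants and neighborhoods are uniform over compact sets of such pairs $(H,\Sigma)$.*

*Proof.* (a) Write $h=2z\sqrt{u^\top\Sigma u}\,u$ with $z>0$ and $u^\top Hu=1$. In these coordinates

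$$\bar a(h;0,\Sigma)=(u^\top\Sigma u)\cdot2z\tau(-z).$$

The first factor has nondegenerate maxima exactly at $u=\pm v$. The derivative of $z\tau(-z)$ is $\phi(z)-2z\Phi(-z)$. The ratio

$$\frac{z\Phi(-z)}{\phi(z)}=\int_0^\infty e^{-y-y^2/2z^2}\,dy$$

increases from 0 to 1 with positive derivative. So the second factor has a unique, nondegenerate maximum at $z_\circ$, with value $a_\circ$.

(b) Put $v'=v(\Gamma)$. The reflection $h\mapsto h-2(v'^\top Hh)v'$ preserves both quadratic forms and exchanges the two peaks. Therefore

$$\bar a_-(g,\Gamma)=\bar a_+\big(g-2(g\cdot v')Hv',\ \Gamma\big).$$

By the envelope theorem, the derivative of $\bar a_+$ in the direction $Hv'$ is close to $\Phi(-z_\circ)h_\circ^\top Hv>0$. The mean value theorem gives the claim.

(c) Let $E$ be the event $Y\cdot h>\frac12h^\top Hh$. Then $\nabla_h\bar a=\mathbb E[(Y-Hh)\mathbf 1_E]$, which vanishes at $g=0$, $h=\pm h_\circ$. Differentiating the Gaussian density in $g$ at that point gives

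$$(\partial_g\nabla_h\bar a)\,\Sigma=\mathbb E\big[(Y-Hh)Y^\top\mathbf 1_E\big]=\mathbb E\big[(Y-Hh)(Y-Hh)^\top\mathbf 1_E\big]=:B .$$

This matrix is positive definite and is the same for both signs. Implicit differentiation gives $Q=A^{-1}B$. ∎

Part (c) is the source of the stability. It shows that $Q$ is diagonalizable, with real and positive eigenvalues.

### 4.2 The termination criterion

Zhou et al. (2023) stop at $t_\kappa=\min\{t:\alpha_t^C(x_t)<\kappa\}$. They define the profit as the value of the final incumbent minus $\kappa t_\kappa$.

**Corollary 3.** *Under the assumptions of Theorem 1, for any deterministic thresholds $\kappa=\kappa_N>0$,*

$$\mathbb P(t_\kappa\le2\ \text{ or }\ t_\kappa=\infty)\to1 .$$

*If $\kappa=o(s^2)$, for example if $\kappa\le1/N$, then with probability tending to one the rule never stops and the profit is $-\infty$.*

*Proof.* By part 3 of Theorem 1, the event $2<t_\kappa<\infty$ requires $a_\circ\Lambda s^2/\kappa=1+o_{\mathbb P}(1)$. The pair $(x^*,H)$ has a density (Lemma 5), so $\log\Lambda$ has a uniformly continuous distribution function. The probability of this requirement therefore tends to zero. The second claim follows from the bound $\alpha_t^C(x_t)\ge\Lambda s^2/5$. ∎

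### 4.3 Proof of the theorem

Dividing $f$ and the observations by $\upsilon$, and the kernel by $\upsilon^2$, does not change the queries. We therefore take $\upsilon=1$ and allow a constant factor in the kernel. The notation $\tilde O$ hides factors $N^{o(1)}$. We abbreviate $\lambda=s^2=N^{-1+o(1)}$.

#### 4.3.1 Auxiliary definitions and lemmas

List the initial points, with repetitions, as $\tilde x_1,\dots,\tilde x_N$. Let $\mathcal H$ be the space $\mathcal H_k$ with the norm

$$\|g\|^2=\|g\|_k^2+\sum_{i\le N}g(\tilde x_i)^2 .$$

Its reproducing kernel is $k_0$. Put $\psi(x)=k_0(\cdot,x)\in\mathcal H$, $\psi_i=\psi(x_i)$ and $r=f-\mu_0$. The posterior is described by

$$P_n=\Big(I+\sum_{i\le n}\psi_i\otimes\psi_i\Big)^{-1},\qquad\theta_n=P_n\sum_{i\le n}\psi_i\big(r(x_i)+\varepsilon_i\big),\tag{3}$$

through $\mu_n=\mu_0+\langle\theta_n,\psi\rangle$ and $k_n(x,x')=\langle\psi(x),P_n\psi(x')\rangle$. A *state* is any pair $(\theta,P)$ with $\theta\in\mathcal H$ and $0\preceq P\preceq I$. Operators carry the operator norm.

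The next three lemmas are proved in Appendix A.

**Lemma 4.** *(a) For each fixed $j$, $\|\psi\|_{C^j(\mathcal X)}=\tilde O(N^{-1/2})$.*

*(b) After the grid, the posterior covariance of $(mf(x),\nabla f(x))/s$ converges to the block diagonal matrix $\operatorname{diag}(\omega(x)/d!,\Sigma(x))$, locally uniformly in the interior. For fixed $f\in\mathcal H_k$ and interior $x$, the vector $(mr(x),\nabla r(x))/s$ converges in law to the centered Gaussian with this covariance.*

*(c) The set where $|\nabla\sigma_0^2|\le N^{-1-1/200}$ has volume $o(1)$.*

Put $\sigma=\sigma_0(x^*)$ and $\mathbf e=\psi(x^*)/\sigma$. Let $J=s^{-1}\nabla\psi(x^*)$, a linear map from $\mathbb R^d$ to $\mathcal H$. Lemma 4(b) gives

$$\sigma=N^{-1/2+o(1)},\qquad J^*J=\Sigma+o(1),\qquad J^*\mathbf e=o(1).\tag{4}$$

An exact observation of $f(x^*)$ would lead to the state

$$\theta_*=\frac{r(x^*)}\sigma\,\mathbf e,\qquad P_*=I-\mathbf e\otimes\mathbf e .$$

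We will show that the whole infinite run learns little more than this. Put $v_N=v(J^*P_*J)$.

**Lemma 5.** *Under (A) or (B), the pair $(x^*,H)$ has a density. There is a deterministic $\eta=N^{-1/2+o(1)}$, with $\eta\ge s+\|\psi\|_{C^4}$, for which the following event $\mathcal G_K$ satisfies $\lim_{K\to\infty}\liminf_N\mathbb P(\mathcal G_K)=1$.*

- *(G1) $\|f\|_{C^4}\le K$, and $f(x^*)-f(x)\ge|x-x^*|^2/K$ on $\mathcal X$. The point $x^*$ is at least $1/K$ from the boundary, and $\Lambda$ exceeds every other eigenvalue of $H^{-1}\Sigma$, counted with multiplicity, by at least $1/K$.*
- *(G2) $\|r\|_{C^4}\le\eta$.*
- *(G3) Every grid point is at least $N^{-2/5}$ from $x^*$.*
- *(G4) $\sigma/K\le|r(x^*)|\le K\sigma$.*
- *(G5) $|v_N\cdot\nabla\sigma_0^2(x^*)|\ge N^{-1-1/100}$.*

*Moreover, $(\hat x-x^*)/s$ converges in law, jointly with $(x^*,H)$, to a vector that is $\mathcal N(0,H^{-1}\Sigma H^{-1})$ given $(x^*,H)$.*

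**Lemma 6.** *Let $Q=A^{-1}B$ with $A,B\succ0$. There is a function $V(w,\vartheta)$ on $\mathbb R^d\times(0,\infty)$, nondecreasing in $\vartheta$ and along rays in $w$, with the following properties. Put $\rho=|w|+\vartheta$ and take derivatives in $w$. Then*

$$V\ge c\rho^{3/4},\qquad\|\nabla^jV\|\le C\rho^{3/4-j}\ \ (0\le j\le3),\qquad\nabla^2V[Qw,Qw]\le-c\rho^{3/4}+C\vartheta^{3/4}.$$

*For every $z\in\mathbb R^d$,*

$$V(w+z,\vartheta)\le V+\nabla V\cdot z+\tfrac12\nabla^2V[z,z]+C\rho^{-9/4}|z|^3 .$$

*The constants are uniform over compact sets of positive definite $A$ and $B$.*

In Sections 4.3.2 and 4.3.3 we fix $K$ and condition on an objective and initial data in $\mathcal G_K$. Only $\varepsilon_1,\varepsilon_2,\dots$ remain random. Positive constants $c,C$ depend only on $K$ and the fixed parameters, and $N$ is large. **All asymptotic estimates are uniform over $\mathcal G_K$ and over the round $n$.**

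#### 4.3.2 The early rounds

**Lemma 7.** *We have $|\hat x-x^*|\le C\eta$, $|x_1-\hat x|\le\exp(-N^{1/6})$ and $\alpha_1^C(x_1)\ge cN^{-4/5}$.*

*Proof.* By (G1) and (G2), $\mu_0$ is uniformly concave on a fixed ball around $x^*$, and lies below its maximum by a constant outside that ball. Hence $|\hat x-x^*|\le C\eta$, and $\mu_0(\hat x)-\mu_0(x)\ge c_1|x-\hat x|^2$ on $\mathcal X$ for a constant $c_1>0$.

Put $G=\mu_0(\hat x)-\mu_0(x_1^+)$. Then $|x_1^+-\hat x|\le C\sqrt G$. Since $x_1^+$ is a grid point, (G3) gives $\alpha_1^C(\hat x)\ge G\ge cN^{-4/5}$. For $y=|x-\hat x|$,

$$\alpha_1^C(x)\le\Psi\big(G-c_1y^2,\ C\eta(y+\sqrt G)\big).$$

If $c_1y^2\ge G/2$, the right side is at most

$$\mathbb E\big(\tfrac34G-\tfrac12c_1y^2+C\eta y|Z|\big)_+\le\tfrac34G+C\eta^2<G .$$

Otherwise (2) bounds it by $G-c_1y^2+Ce^{-cG/\eta^2}$. A maximizer therefore has $y^2\le Ce^{-cG/\eta^2}$, and $G/\eta^2\ge N^{1/5-o(1)}$. ∎

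Write $x_i=x_1+sh_i$, and define

$$\chi(h)=\frac{\psi(x_1+sh)-\psi(x_1)}\lambda,\qquad F(h;\theta)=\frac{\mu_0(x_1+sh)-\mu_0(x_1)}\lambda+\langle\theta,\chi(h)\rangle .$$

When the incumbent is $x_1$, the acquisition in state $(\theta,P)$ is $\lambda$ times

$$a(h;\theta,P)=\Psi\big(F(h;\theta),\ \langle\chi(h),P\chi(h)\rangle^{1/2}\big).$$

Taylor's theorem and Lemma 7 give, on any fixed ball of values of $h$,

$$\|\chi(h)-Jh\|_{C^4}+\big\|F(h;0)+\tfrac12h^\top Hh\big\|_{C^4}=\tilde O(N^{-1/2}).\tag{5}$$

For a small constant $c_0$, call a state *admissible* if $\|\theta\|\le\log N$ and the pair $(g,\Gamma)=(J^*\theta,J^*PJ)$ is within $c_0$ of $(0,\Sigma)$.

**Lemma 8.** *There are constants $R,c_0$ and disjoint closed balls $U_\pm\subset\{0<|h|<R\}$ centered at $\pm h_\circ$ such that every admissible state has the following properties.*

*(a) $F(h;\theta)<0$ on $U_+\cup U_-$ and for $|h|\ge R$.*

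*(b) The function $a$ has a unique maximizer $X_\pm(\theta,P)$ in $U_\pm$, and every global maximizer is one of these two points. The derivatives of $X_\pm$ of orders one to three are bounded by $C$.*

*(c) $X_\pm=\bar X_\pm(g,\Gamma)+o(1)$ and $\partial_\theta X_\pm=\partial_g\bar X_\pm(g,\Gamma)J^*+o(1)$. The peak values are $\bar a_\pm(g,\Gamma)+\tilde O(N^{-1/2})$.*

*Proof.* The function $\mu_0+\langle\theta,\psi\rangle$ is within $o(1)$ of $f$ in $C^2$. Its gradient at $x_1$ has norm at most $s$ when $c_0\le1/2$. The concavity argument in Lemma 7 and Taylor's theorem give, on the whole rescaled domain,

$$F(h;\theta)\le|h|-c|h|^2,\qquad\|\chi(h)\|\le C|h|+C\eta|h|^2 .$$

On this domain $|h|\le C\sqrt N$. So, for $|h|\ge R$ with $R$ large,

$$-F/\|\chi\|\ge c\min(|h|,1/\eta)\ge c|h|^{1/2}.$$

By (2), $a(h)\le C|h|^2e^{-c|h|}$ there. This is below $a_\circ\Lambda/2$ once $R$ is large enough.

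On $|h|\le R$, (5) and the Lipschitz property of $\Psi$ give $a=\bar a(\cdot;g,\Gamma)+\tilde O(N^{-1/2})$. On $U_\pm$ this also holds in $C^4$, because the variance is bounded below there. Choose $U_\pm$ small, and then $c_0$ small. By Lemma 2(a), $a$ is uniformly concave on each ball, has an interior maximizer in each, and is smaller elsewhere. Also $F$ is close to $-\frac12h^\top Hh<0$ on the balls.

The mean and variance in $a$ are affine in $(\theta,P)$. By (5), all joint derivatives of $a$ up to order four are therefore bounded for $h\in U_\pm$. The implicit function theorem, applied to $\nabla_ha=0$, gives the derivative bounds in (b). Comparing $\partial_\theta X_\pm=-(\nabla_h^2a)^{-1}\partial_\theta\nabla_ha$ with the same formula for $\bar a$ completes (c). ∎

Lemma 8 has a consequence that we use repeatedly. If the states at times $1,\dots,n$ are admissible, then **the incumbent is $x_1$ in rounds $2,\dots,n+1$, and $h_2,\dots,h_{n+1}\in U_+\cup U_-$.** This follows by induction. By (G3) the grid points have $|h|\ge R$, so part (a) shows that every other sampled point has a smaller mean than $x_1$.

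Bars will denote averages over the first $n$ queries. Put

$$S_n=\sum_{i\le n}|h_i-\bar h_n|^2,\qquad E_n=\Big(I+\sum_{i\le n}(\psi_i-\bar\psi_n)\otimes(\psi_i-\bar\psi_n)\Big)^{-1}.$$

The Sherman–Morrison formula gives

$$P_n=E_n-\frac{n\,E_n\bar\psi_n\otimes E_n\bar\psi_n}{1+n\langle\bar\psi_n,E_n\bar\psi_n\rangle},\qquad P_n\bar\psi_n=\frac{E_n\bar\psi_n}{1+n\langle\bar\psi_n,E_n\bar\psi_n\rangle}.\tag{6}$$

As long as $|h_i|\le R$ for all $i\le n$, we also have

$$\|E_n-I\|\le C\lambda^2S_n,\qquad\psi_i/\sigma=\mathbf e+\tilde O(N^{-1/2}),\qquad r(x_i)=r(x^*)+\tilde O(N^{-1}).\tag{7}$$

Let $n_0=\lceil N^{3/2}\rceil$, $n_1=\lceil N^{7/4}\rceil$ and $\Delta_n=\|\theta_n-\theta_*\|+\|P_n-P_*\|$.

**Lemma 9.** *With probability $1-o(1)$, all states with $1\le n\le n_1$ are admissible and satisfy $(J^*\theta_n,J^*P_nJ)=(0,\Sigma)+o(1)$. On the same event, $\Delta_n=\tilde O(N^{-1/8})$ for $n_0\le n\le n_1$.*

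*Proof.* By Doob's inequality, with probability $1-o(1)$ the two martingales

$$\sum_{i\le n}\varepsilon_i,\qquad\sum_{i\le n}\mathbf 1\{|h_i|\le R\}\chi(h_i)\varepsilon_i$$

have norm at most $\sqrt{n_1}\log N$ for all $n\le n_1$. Put

$$l_n=\frac{\sigma\big(n\,r(x^*)+\sum_{i\le n}\varepsilon_i\big)}{1+n\sigma^2}.$$

Since $\sum_{n\ge1}\sigma^2(1+n\sigma^2)^{-2}\le1$, the Hájek–Rényi inequality and (G4) give $\sup_n|l_n|\le K+K_N$ with probability at least $1-K_N^{-2}$. By (4), we can choose $K_N\to\infty$ with $K_N\le\sqrt{\log N}$ and $K_N|J^*\mathbf e|=o(1)$.

Work on these events. Suppose $n\le n_1$ and $|h_i|\le R$ for all $i\le n$. Then $\lambda^2S_n=\tilde O(N^{-1/4})$, so (6) and (7) yield

$$P_n=I-\frac{n\sigma^2}{1+n\sigma^2}\,\mathbf e\otimes\mathbf e+\tilde O(N^{-1/4}),\qquad P_n\bar\psi_n=\frac{\sigma}{1+n\sigma^2}\big(\mathbf e+\tilde O(N^{-1/4})\big).$$

Write $\psi_i=\bar\psi_n+\lambda(\chi(h_i)-\bar\chi_n)$ in (3). The centered terms sum to zero, so in their contribution we may subtract $r(x^*)$ from $r(x_i)$. That contribution is then $\tilde O(n_1\lambda^2+\lambda\sqrt{n_1})=\tilde O(N^{-1/8})$. Hence

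$$\theta_n=l_n\mathbf e+\tilde O(N^{-1/8}).$$

By (4), this state is admissible and has the stated form. Thus $|h_{n+1}|\le R$, and the induction continues from $h_1=0$.

For $n_0\le n\le n_1$, we have $1/(n\sigma^2)=\tilde O(N^{-1/2})$ and

$$\Big|l_n-\frac{r(x^*)}\sigma\Big|\le\frac K{n_0\sigma^2}+\frac{\sqrt{n_1}\log N}{n_0\sigma}=\tilde O(N^{-1/8}).$$

This proves the bound on $\Delta_n$. ∎

#### 4.3.3 Stability over the infinite horizon

**Lemma 10.** *With probability $1-o(1)$, we have $\Delta_n\le N^{-1/50}$ for all $n\ge n_1$, and the sequence $h_n$ converges.*

*Proof.* We work on the event of Lemma 9. Expectations are conditional on the first $n_1$ observations.

**Step 1: one peak is selected.** Put $\beta=N^{-1/50}$. Let $\mathcal T$ be the convex set of states with $\|\theta-\theta_*\|+\|P-P_*\|\le\beta$. By (4) and (G4), these states are admissible and have $(g,\Gamma)=(0,\Sigma)+o(1)$. Furthermore,

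$$J^*\theta_*=\frac{r(x^*)}{2s\sigma^2}\nabla\sigma_0^2(x^*),$$

so (G4) and (G5) give $|v_N\cdot J^*\theta_*|\ge N^{-1/100-o(1)}$. This is much larger than $\beta$. By Lemmas 2(b) and 8(c), the same peak is strictly higher throughout $\mathcal T$.

Call its location $X(\theta,P)$, and put $L=\partial_\theta X$. By Lemmas 2(c) and 8(c),

$$LPJ=Q+o(1)\quad\text{on }\mathcal T.\tag{8}$$

Let $D_n=h_{n+1}-\bar h_n$, so that $S_{n+1}=S_n+\frac n{n+1}|D_n|^2$. Suppose $n\ge n_1$ and $\Delta_j\le\epsilon\le\beta$ for all $n_0\le j\le n$. Then $h_{n_0+1},\dots,h_{n+1}$ lie within $C\epsilon$ of $X(\theta_*,P_*)$, and so

$$|D_n|\le C(\epsilon+N^{-1/4}).\tag{9}$$

In particular, $|D_{n_1}|=\tilde O(N^{-1/8})$.

Put $\nu_n=\sqrt{(\log\log n)/n}$ and $\pi_i=\mathbf 1\{|h_i|\le R\}\langle\psi_i,\mathbf e\rangle/\sigma$. The weights $\pi_i$ are predictable and bounded by 2. Let $\zeta$ be the first $n\ge n_1$ at which one of the following conditions fails:

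$$\Delta_n\le\beta,\qquad|D_n|\le\beta,\qquad\lambda^2S_n\le\beta,\qquad\Big|\sum_{i\le n}\pi_i\varepsilon_i\Big|\le6n\nu_n.\tag{10}$$

By the exponential maximal inequality, the last condition fails somewhere in $[2^j,2^{j+1}]$ with probability at most $Cj^{-9/4}$. This bound is taken before conditioning on the first $n_1$ observations. The last condition therefore holds for all $n\ge n_1$ with probability $1-o(1)$.

**Step 2: estimates before $\zeta$.** For $n_1\le n<\zeta$, put $L_n=L(\theta_n,P_n)$ and

$$u_n=P_n\psi_{n+1},\qquad w_n=L_nu_n/\lambda,\qquad\delta_n=N^{13/8}/n\le N^{-1/8}.$$

The vector $w_n$ measures how the next observation moves the query. We have

$$u_n=P_n\bar\psi_n+\lambda P_n\big(\chi(h_{n+1})-\bar\chi_n\big).$$

By (6), (7) and (10), $\|P_n\bar\psi_n\|\le C/(n\sigma)\le\lambda\delta_n$. A Taylor expansion at $\bar h_n$ and (5) give

$$\|\bar\chi_n-\chi(\bar h_n)\|\le\tilde O(N^{-1/2})\,S_n/n\le\delta_n,\qquad\chi(h_{n+1})-\chi(\bar h_n)=JD_n+o(|D_n|).$$

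With (8), this yields $w_n=QD_n+o(|D_n|)+O(\delta_n)$. Since $Q$ is invertible,

$$|D_n|+\|u_n\|/\lambda\le C(|w_n|+\delta_n),\qquad|w_n|\le C\beta,\qquad|w_{n_1}|=\tilde O(N^{-1/8}).\tag{11}$$

Next we bound the prediction error $b_n=(f-\mu_n)(x_{n+1})$. Equation (3) can be rewritten as

$$\theta_n=\sum_{i\le n}\psi_i\big((f-\mu_n)(x_i)+\varepsilon_i\big).$$

Taking the inner product with $\mathbf e/\sigma$ gives

$$\Big|\sum_{i\le n}\pi_i\,(f-\mu_n)(x_i)\Big|\le6n\nu_n+\|\theta_n\|/\sigma\le7n\nu_n .$$

Here $\pi_i=1+o(1)$. As a function of $h$, the error $f-\mu_n$ has Lipschitz constant $\tilde O(\lambda)$. The average of $|h_i-h_{n+1}|$ is at most $|D_n|+\sqrt{S_n/n}$. Since $\lambda\sqrt{S_n}\le\sqrt\beta$, we obtain

$$|b_n|\le C\nu_n+\tilde O(\lambda)|D_n|\le C\nu_n+o(\lambda).\tag{12}$$

**Step 3: the recursion.** Let $\xi=b_n+\varepsilon_{n+1}$ and $q_n=(1+\sigma_n^2(x_{n+1}))^{-1}\in[\frac12,1]$. The update is

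$$\theta_{n+1}=\theta_n+q_n\xi u_n,\qquad P_{n+1}=P_n-q_nu_n\otimes u_n,\tag{13}$$

and $P_{n+1}\psi_{n+1}=q_nu_n$. If $n+1<\zeta$, we therefore have the exact identity

$$w_{n+1}=q_nL_{n+1}u_n/\lambda+L_{n+1}P_{n+1}\big(\chi(h_{n+2})-\chi(h_{n+1})\big).$$

Both states lie in $\mathcal T$, where $X$ has three bounded derivatives. The first term equals

$$q_nw_n+q_n^2\,\xi\,\partial_\theta^2X[u_n,u_n]/\lambda+O\big(\|u_n\|^3(1+\xi^2)/\lambda\big).$$

The second term is the value at the new state of the map

$$(\theta,P)\mapsto L(\theta,P)\,P\,\big(\chi(X(\theta,P))-\chi(h_{n+1})\big).$$

This map vanishes at the old state and has two bounded derivatives. The second term thus equals

$$q_n\lambda\xi\,L_nP_n\nabla\chi(h_{n+1})\,w_n+O\big(\|u_n\|^2(1+\xi^2)\big).$$

Put $\vartheta_n=\delta_n^{3/2}$ and $\rho_n=|w_n|+\vartheta_n$. By (11), $\|u_n\|\le\lambda$ and $\|u_n\|^2=o(\lambda^2\rho_n)$. Using (5) and (8), we conclude that

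$$w_{n+1}=q_n(w_n+z_n),\qquad z_n=\lambda\xi\,(Qw_n+p_n)+z_n'.\tag{14}$$

Here $p_n$ is determined at time $n$ and has norm $o(\rho_n)$, and $|z_n'|\le o(\lambda^2\rho_n)(1+\xi^2)$. On the event $\zeta=n+1$, define $z_n$ by the same formula with $z_n'=0$.

**Step 4: contraction.** Let $V_n=V(w_n,\vartheta_n)$ for $n<\zeta$, and $V_n=0$ otherwise. The function $V$ is nonnegative and monotone as in Lemma 6. Hence $V_{n+1}\le V(w_n+z_n,\vartheta_n)$ whenever $n<\zeta$.

Given the past, $\xi\sim\mathcal N(b_n,1)$ with $b_n=o(1)$. Apply the last inequality of Lemma 6 to (14). The conditional means of its three increment terms are bounded as follows.

- The linear term is at most $\big(C\lambda|b_n|+o(\lambda^2)\big)\rho_n^{3/4}$.
- The quadratic term is $\frac12\lambda^2\nabla^2V[Qw_n,Qw_n]+o(\lambda^2\rho_n^{3/4})$.
- The cubic term is $O(\lambda^3\rho_n^{3/4})$.

Lemma 6 and (12) now give, for suitable constants $c_2,C_2>0$,

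$$\mathbb EV_{n+1}\le(1+\gamma_n-c_2\lambda^2)\,\mathbb EV_n+C\lambda^2\delta_n^{9/8},\qquad\gamma_n=(C_2\lambda\nu_n-c_2\lambda^2)_+ .$$

The numbers $\gamma_n$ vanish for $n>C\lambda^{-2}\log\log N$, so their sum is $O(\log\log N)$. Thus $\prod_n(1+\gamma_n)=N^{o(1)}$. Divide the inequality by the partial products and sum over $n$. Since $\sum_{n\ge n_1}\delta_n^{9/8}\le Cn_1$, we get

$$\lambda^2\sum_{n\ge n_1}\mathbb EV_n\le N^{o(1)}\big(V_{n_1}+\lambda^2n_1\big)=\tilde O(N^{-3/32}).\tag{15}$$

**Step 5: the process does not leave.** All sums in this step run over $n_1\le n<\zeta$. In that range $|w_n|^2\le|w_n|\le CV_n$. Also $\lambda^2\sum\delta_n^2=\tilde O(N^{-1/2})$. By (11) and (15),

$$\mathbb E\sum\big(\lambda^2|w_n|+\lambda^2|D_n|^2+\|u_n\|^2\big)=\tilde O(N^{-3/32}).\tag{16}$$

This bounds the total variation of $P_n$ and the total increase of $\lambda^2S_n$.

By (13), the change in $\theta_n$ is the martingale $\sum q_nu_n\varepsilon_{n+1}$ plus a term of total variation at most $\sum\|u_n\||b_n|$. By Doob's inequality and (16), the supremum of the martingale has $L^2$ norm $\tilde O(N^{-3/64})$. For the other term, (11) and (12) give

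$$\sum\|u_n\||b_n|\le C\lambda\sum|w_n|\nu_n+C\lambda\sum\delta_n\nu_n+\tilde O(\lambda^2)\sum(|w_n|+\delta_n)^2 .$$

The second term on the right is $\tilde O(N^{-1/4})$, and the third has mean $\tilde O(N^{-3/32})$. Split the first at $n=N^3$. Beyond that point $\nu_n\le\lambda$, so (16) applies. Up to that point $\sum\nu_n^2=N^{o(1)}$, so the Cauchy–Schwarz inequality and (16) give mean $\tilde O(N^{-3/64})$.

Since $3/64>1/25$, Markov's inequality shows that with probability $1-o(1)$,

$$\Delta_n\le N^{-1/25}\quad\text{and}\quad\lambda^2S_n\le N^{-1/25}\qquad\text{for all finite }n\in[n_1,\zeta].$$

By (9), we then also have $|D_n|\le CN^{-1/25}<\beta$ for these $n$. So none of the first three conditions in (10) fails at $\zeta$. The fourth was handled in Step 1. Hence $\zeta=\infty$ with probability $1-o(1)$.

The martingale above is bounded in $L^2$, and the other increments in (13) are absolutely summable. The states therefore converge almost surely on $\{\zeta=\infty\}$, and so does $h_{n+1}=X(\theta_n,P_n)$. ∎

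#### 4.3.4 Lower bounding the cumulative regret $R_T$

*Proof of Theorem 1.* On $\mathcal G_K$, Lemmas 9 and 10 hold with conditional probability $1-o(1)$. All states with $n\ge1$ are then admissible and have $(g,\Gamma)=(0,\Sigma)+o(1)$. So the incumbent stays at $x_1$, and Lemma 7 completes part 1.

Lemmas 2(a) and 8(c) give $h_t=\pm h_\circ+o(1)$ and $\alpha_t^C(x_t)=(a_\circ+o(1))\Lambda s^2$, uniformly for $t\ge2$. Lemma 10 gives convergence, and Lemma 7 covers $t=1$. Letting $K\to\infty$ in Lemma 5 proves parts 1 to 3.

By Lemma 5, the three vectors $(\hat x-x^*)/s$ and $(\hat x-x^*)/s\pm h_\circ$ have limits in law that are almost surely nonzero. Hence $|x_1-x^*|$ and $|x_\infty-x^*|$ are of exact order $s$ in probability. Near $x^*$, the loss $f(x^*)-f(x)$ is comparable to $|x-x^*|^2$, and $|\nabla f(x)|$ is comparable to $|x-x^*|$. Finally, $R_T/T\to f(x^*)-f(x_\infty)$ because the queries converge. This proves part 4 and the last assertion. ∎

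## 5 A fixed concave objective

The bound of Zhou et al. (2023) concerns a fixed function in $\mathcal H_k$. It fails even for concave functions.

**Corollary 11.** *For all $d,\ell,\upsilon$ there is a strictly concave $f$, with $\|f\|_k\le1$ and an interior maximizer, that has the following property. For every $\delta>0$ there is a grid satisfying (1) such that, with probability at least $1-\delta$ over the noise, the corrected EI with threshold $\kappa=1/N$ never stops and $\lim_TR_T/T\ge1/N$.*

*Proof.* Consider the quadratics $b\cdot x-\frac12x^\top Wx$ with $W$ symmetric. The map $(b,W)\mapsto(x^*,H)=(W^{-1}b,W)$ has an invertible derivative at $(0,I)$.

By (19) below, each monomial can be replaced by an element of $\mathcal H_k$ that is arbitrarily close to it in $C^3$. Near $(0,I)$ the resulting functions are still strictly concave with interior maximizers, and the map is still a local diffeomorphism. Draw $(b,W)$ uniformly from a small ball, and scale the functions so that their norms are at most one. This random objective satisfies (B).

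Since $Ns^2\to\infty$, Theorem 1 shows that the desired event has probability tending to one. Its conditional probability given $f$ therefore tends to one in $L^1$, and almost surely along a subsequence. Fix any $f$ for which this convergence holds. ∎

The derivation in Zhou et al. (2023) proceeds round by round and does not depend on how the first points were chosen. Our trajectories show where it breaks. Its Lemma 2 bounds $\sum_t\sigma_{t-1}^2(x)$ by the information gain at an arbitrary point $x$, whereas the information gain controls $\sum_t\sigma_{t-1}^2(x_t)$. In our runs $\sigma_{t-1}(x_t)\to0$, because the queries converge, while $\tilde\sigma_{t-1}(x_t)$ stays of order $s^2$. The variance at the incumbent $x_1$ therefore stays bounded away from zero, and its sum grows linearly.

## 6 Discussion and Conclusions

For the squared exponential kernel, no bound of order $o(T)$ can hold for the corrected EI over all initial designs, whatever its dependence on the threshold or the design. After a large grid, and for the objectives considered here, the method behaves like a rule that commits to a point near its initial estimate. By Lemma 5, simply enlarging the grid would keep reducing the error.

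The theorem is asymptotic in $N$, and the proof gives no useful probability bound for small designs. It assumes fixed hyperparameters, exact maximization of the acquisition and an interior maximizer. It does not cover Matérn kernels, or unreplicated grids in dimensions one and two. It therefore does not conflict with the experiments of Zhou et al. (2023), which use small designs, a fitted Matérn kernel and a few hundred rounds.

The proof locates the difficulty in the sampling decision. The corrected formula measures uncertainty about a difference of two values, but the method observes only one of them. Finite-set methods that use the same formula add a rule for evaluating the incumbent. Our result shows that a smooth kernel does not remove the need for some such safeguard.

## Appendix A. Proofs of the auxiliary lemmas

### Proof of Lemma 4

We compare the posterior with polynomial least squares of degree about $m$. Note that $m\log m=(1+o(1))\log N$ and $e^{O(m)}=N^{o(1)}$.

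**Approximation.** Up to the constant factor in the kernel, $\mathcal H_k$ consists of the functions

$$g(x)=e^{-|x|^2/2\ell^2}\sum_\alpha c_\alpha x^\alpha,\qquad\|g\|_k^2=\sum_\alpha c_\alpha^2\,\ell^{2|\alpha|}\alpha!<\infty\tag{17}$$

(Steinwart, Hush and Scovel, 2006). By the Cauchy–Schwarz inequality, $|g(z)|\le C\|g\|_ke^{C|z|^2}$ on $\mathbb C^d$. Apply Cauchy's estimate, at a radius of order $\sqrt i$, to the homogeneous part of degree $i$. For the Taylor polynomial $T_ng$ and any fixed $j$, this gives

$$\|g-T_ng\|_{C^j}\le\|g\|_k\,n^{-n/2}e^{O(n)}.\tag{18}$$

Conversely, put $y=|x|^2/2\ell^2$ and $\mathsf b_n(x)=e^{-y}\sum_{i\le n}y^i/i!$. Then

$$\|\mathsf b_n-1\|_{C^3}\le e^{O(n)}/n!,\qquad q\,\mathsf b_n\in\mathcal H_k\ \text{ for every polynomial }q.\tag{19}$$

Let $\|\cdot\|_2$ be the $L^2$ norm for the uniform probability measure. In one variable, polynomials of degree $n$ satisfy the Markov inequality $\|q'\|_2\le Cn^2\|q\|_2$. The midpoint rule for $q^2$ therefore has relative error $O(n^2/M)$. Taking tensor products and using (1), we get

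$$N^{-1}\sum_iq(\tilde x_i)^2=(1+o(1))\|q\|_2^2\tag{20}$$

uniformly over polynomials of degree at most $2m$. If such a polynomial has $\|q\|_2=1$, its Legendre expansion shows that its coefficients and its $C^j$ norm are at most $e^{O(m)}$.

**Comparison.** Let $\mathcal L$ be a linear combination of derivatives of bounded order at one point. Write $|\mathcal L|$ for the sum of the absolute values of its coefficients. Let $\|\mathcal L\|_{(n)}$ be its norm on polynomials of total degree at most $n$, with respect to $\|\cdot\|_2$.

The posterior standard deviation of $\mathcal Lf$ is $\|\mathcal L\psi\|=\sup_{\|g\|\le1}\mathcal Lg$. The estimate $\mathcal L\mu_0$ is a linear combination of the observations, with a weight vector $\mathbf c$. We have the usual decomposition

$$\|\mathcal L\psi\|^2=|\mathbf c|^2+\mathsf B^2,\qquad\mathsf B=\sup_{\|g\|_k\le1}\Big|\mathcal Lg-\sum_i\mathbf c_i\,g(\tilde x_i)\Big|.\tag{21}$$

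Fix $\epsilon\in(0,1)$. If $\|g\|\le1$, then $\|g\|_k\le1$ and $\sum_ig(\tilde x_i)^2\le1$. Replace $g$ by its Taylor polynomial of degree $\lfloor(1+\epsilon)m\rfloor$. The error in (18) is $o(N^{-1/2})$, so (20) gives

$$\sqrt N\|\mathcal L\psi\|\le(1+o(1))\|\mathcal L\|_{((1+\epsilon)m)}+o(|\mathcal L|).\tag{22}$$

The right side is at most $N^{o(1)}|\mathcal L|$. This proves (a).

For a lower bound, let $\mathcal L$ have order at most one. Take $q$ of degree at most $(1-\epsilon)m$ with $\|q\|_2=1$, and put $g=q\,\mathsf b_{\lfloor\epsilon m/4\rfloor}$. By (19), $\|g-q\|_{C^1}=o(1)$. The polynomial factor of $g$ in (17) has degree at most $(1-\epsilon/2)m$, so $\|g\|_k\le N^{1/2-\epsilon/4+o(1)}$.

By (21), $\mathcal Lg\le\mathsf B\|g\|_k+(1+o(1))\sqrt N|\mathbf c|$. By (22), $\mathsf B\|g\|_k=o(|\mathcal L|)$. Maximizing over $q$ gives

$$\sqrt N|\mathbf c|\ge(1-o(1))\|\mathcal L\|_{((1-\epsilon)m)}-o(|\mathcal L|).\tag{23}$$

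**Proof of (b).** Let $\mathsf p_j$ be the orthonormal Legendre polynomials and $\mathsf p_\alpha$ their tensor products. Then $\|\mathcal L\|_{(n)}^2=\sum_{|\alpha|\le n}(\mathcal L\mathsf p_\alpha)^2$. Darboux's formula for Jacobi polynomials (Szegő, 1975, Theorem 8.21.8) gives, locally uniformly for $0<y<\pi$,

$$\mathsf p_j(\cos y)=\frac{2\cos\big((j+\frac12)y-\frac\pi4\big)}{\sqrt{\pi\sin y}}+O(j^{-1}),\qquad\mathsf p_j'(\cos y)=\frac{2j\sin\big((j+\frac12)y-\frac\pi4\big)}{\sin y\,\sqrt{\pi\sin y}}+O(1).$$

Insert these formulas and pass to double angles. A term that still oscillates in some $\alpha_i$ loses a factor $n$ under summation by parts in that index. The remainders lose a factor $n/\log n$. Summing over $|\alpha|\le n$ gives

$$\sum\mathsf p_\alpha^2=\frac{\omega(x)}{d!}n^d+o(n^d),\qquad\sum\mathsf p_\alpha\nabla\mathsf p_\alpha=o(n^{d+1}),\qquad\sum\nabla\mathsf p_\alpha\nabla\mathsf p_\alpha^\top=\Sigma(x)n^{d+2}+o(n^{d+2}).$$

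The last formula uses $\sum\alpha_i^2\sim2n^{d+2}/(d+2)!$.

Apply (22) and (23) to an arbitrary fixed linear combination of $mf(x)$ and $\nabla f(x)$, and then let $\epsilon\to0$. This proves the covariance limit. It also shows that $|\mathbf c|^2/s^2$ has the same limit as $\|\mathcal L\psi\|^2/s^2$, so $\mathsf B=o(s)$. For fixed $f\in\mathcal H_k$, the variable $\mathcal Lr$ is Gaussian, with variance $|\mathbf c|^2$ and mean at most $\mathsf B\|f\|_k$ in absolute value. This proves the limit in law.

**Proof of (c).** By (18) and duality, $\psi$ is within $N^{-2+o(1)}$ in $C^1$ of an $\mathcal H$-valued polynomial of degree $\lfloor4m\rfloor$. Hence $N\sigma_0^2=N\|\psi\|^2$ is within $1/N$ in $C^1$ of a real polynomial $\Xi$ of degree at most $8m$.

Since $\mathsf p_j(1)^2=2j+1$, (23) gives $N\sigma_0^2\ge cm^{2d}$ at a corner. Part (b) gives $N\sigma_0^2(0)\le Cm^d$. So, for large $N$, some partial derivative $\partial_i\Xi$ has supremum norm at least one.

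The inequality of Brudnyi and Ganzburg (1973) states that

$$\sup_{\mathcal X}|q|\le\big(4d|\mathcal X|/|E|\big)^n\sup_E|q|$$

for polynomials $q$ of degree at most $n$ and measurable $E\subset\mathcal X$. On the set $E$ in (c), we have $|\partial_i\Xi|\le2N^{-1/200}$. Therefore

$$|E|\le CN^{-1/(1600m)}=C(\log N)^{-1/1600}\to0.\qquad∎$$

### Proof of Lemma 5

**The density.** Under (A), the maximizer is almost surely unique, because the paths are continuous and $\operatorname{Var}(f(x)-f(x'))>0$ for $x\ne x'$ (Kim and Pollard, 1990, Lemma 2.6).

Before conditioning, $\nabla f(x)$ and $\nabla^2f(x)$ are independent nondegenerate Gaussians. All critical points are therefore almost surely nondegenerate, and the Kac–Rice formula applies (Azaïs and Wschebor, 2009, Chapter 6). It states that the expected number of critical points with $(x,\nabla^2f(x))$ in a Borel set $E$ is

$$\int p_{\nabla f(x)}(0)\ \mathbb E\big[|\det\nabla^2f(x)|\,\mathbf 1_E(x,\nabla^2f(x))\big]\,dx,$$

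where $p_{\nabla f(x)}$ is the density of the gradient. This vanishes if $E$ is a null set. So $(x^*,H)$ has a density under (A), as it does under (B).

**(G1).** Fix $\Sigma\succ0$ and a unit vector $e$. Consider the determinant of the vectors $(\Sigma H^{-1})^je$, $0\le j<d$. It is a polynomial in $H^{-1}$. It is nonzero exactly when $H^{-1}\Sigma$ has simple eigenvalues and no eigenvector orthogonal to $e$. This occurs for some $H$, since $\Sigma^{1/2}H^{-1}\Sigma^{1/2}$ can be any positive definite matrix. Hence it occurs for almost every $H$.

In particular, $\Lambda$ is almost surely simple. Together with the uniqueness and nondegeneracy of the maximizer, this shows that almost surely (G1) holds for all large $K$.

**(G2).** For any derivative $\partial^\alpha$, we have $\mathbb E(\partial^\alpha r(x))^2=\|\partial^\alpha\psi(x)\|^2$ under the unconditioned prior. For fixed $f\in\mathcal H_k$, (21) bounds the same expectation by $\max(1,\|f\|_k^2)\|\partial^\alpha\psi(x)\|^2$. In both cases the Sobolev embedding gives $\|r\|_{C^4}=O_{\mathbb P}(\|\psi\|_{C^{4+d}})$. Take $\eta=s+\|\psi\|_{C^{4+d}}\log N$ and use Lemma 4(a).

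**(G3).** By (1), the excluded neighborhood of the grid has volume at most $CN^{-d/15}$. The claim follows because $x^*$ has a density.

**(G4) and the limit law.** We claim that $(mr(x^*),\nabla r(x^*))/s$ converges in law, jointly with $(x^*,H)$, and that its conditional limit is the Gaussian of Lemma 4(b). Under (B), condition on $f$ and apply that lemma.

Under (A), first work with the unconditioned prior. Given the initial data, $(r(\hat x),\nabla r(\hat x))$ is exactly a centered Gaussian with the posterior covariance. The indicator of an interior maximizer is the limit in probability of

$$\mathbf 1\{\max\nolimits_{\mathcal X}\mu_0>\max\nolimits_{\partial\mathcal X}\mu_0+N^{-1/4}\}.$$

When the maximizer is interior, $(x^*,H)$ is the limit in probability of $(\hat x,-\nabla^2\mu_0(\hat x))$. These approximations depend only on the initial data, so the claim holds with $r$ and $\nabla r$ evaluated at $\hat x$. By (G1) and (G2), $|\hat x-x^*|=O_{\mathbb P}(\eta)$. Replacing $\hat x$ by $x^*$ thus changes $r$ and $\nabla r$ by only $O_{\mathbb P}(\eta^2)$, which proves the claim.

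The first coordinate of the claim gives (G4). The equation $\nabla\mu_0(\hat x)=0$ gives

$$\hat x-x^*=-H^{-1}\nabla r(x^*)+O_{\mathbb P}(\eta^2),$$

which yields the stated limit law.

**(G5).** Fix an interior $x$ for which $H$ has a conditional density given $x^*=x$. Let $e_N$ be the unit vector along $\nabla\sigma_0^2(x)$, chosen arbitrarily if this gradient vanishes. Both $e_N$ and $J^*P_*J$ are deterministic given $x$, and $J^*P_*J\to\Sigma(x)$.

Along any subsequence with $e_N\to e$, the argument for (G1) gives $|v_N\cdot e_N|\to|v\cdot e|>0$ for almost every $H$. By compactness of the sphere, it follows that

$$\mathbb P\big(|v_N\cdot e_N|\le N^{-1/200}\ \big|\ x^*=x\big)\to0$$

along the full sequence. Integrate over $x$. By Lemma 4(c), $|\nabla\sigma_0^2(x^*)|>N^{-1-1/200}$ with probability tending to one. Multiplying the two bounds gives (G5). ∎

### Proof of Lemma 6

The matrix $Q$ is similar to $A^{-1/2}BA^{-1/2}$. After a linear change of coordinates, we may assume $Q=\operatorname{diag}(\mathsf q_1,\dots,\mathsf q_d)$ with all $\mathsf q_j>0$. For a small $\epsilon>0$, put

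$$V(w,\vartheta)=\sum_{j=1}^d\big(w_j^2+\epsilon^2|w|^2+\vartheta^2\big)^{3/8}.$$

The monotonicity properties are clear. The function is smooth away from $(w,\vartheta)=0$ and homogeneous of degree $3/4$. This gives the bounds on $V$ and its derivatives once $\epsilon$ is fixed.

Take $\vartheta=0$ and $|w|=1$. The contribution of the $j$th term to $\nabla^2V[Qw,Qw]$ is

$$\frac{d^2}{dy^2}\Big|_{y=0}\Big(w_j^2(1+y\mathsf q_j)^2+\epsilon^2|w+yQw|^2\Big)^{3/8}.$$

Its absolute value is at most $C(w_j^2+\epsilon^2)^{3/8}$, with $C$ independent of $\epsilon$. As $\epsilon\to0$, it therefore tends to zero uniformly where $|w_j|\le\sqrt\epsilon$. Elsewhere it approaches $-\frac3{16}\mathsf q_j^2|w_j|^{3/4}$ uniformly. So we can fix $\epsilon$ such that the sum is at most $-2c$ on the unit sphere.

On the compact set $|w|+\vartheta=1$, the quantity $\nabla^2V[Qw,Qw]$ is then at most $-c$ for small $\vartheta$, and is bounded elsewhere. Homogeneity gives the bound $-c\rho^{3/4}+C\vartheta^{3/4}$.

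For $|z|\le\rho/2$, the last inequality of the lemma is Taylor's theorem. For $|z|>\rho/2$, each of $V(w+z,\vartheta)$, $|\nabla V\cdot z|$ and $|\nabla^2V[z,z]|$ is at most $C\rho^{-9/4}|z|^3$. The inequality follows in this case too. ∎
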